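\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Convergence Proof for Block Newton Methods\\
in 1D Shallow Neural Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Cai, Doktorova, Falgout, and Herrera on local convergence of block Newton (BN) methods for one-dimensional diffusion-reaction and least-squares problems. A perturbation of the network parameters is identified with a discontinuous piecewise linear function. In terms of its slopes and jumps, the Hessian is an interior penalty form, and positive definiteness follows by completing squares. Convergence then follows from the Pythagorean theorem. The argument also weakens the hypothesis: the constant $1/24$ becomes $1/12$, and the inequality need not be strict.
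\end{abstract}

\noindent\textbf{Key words.} ReLU neural network, Free-knot splines, Block Newton method, Local convergence, Interior penalty form

\section{Introduction}

Let $I=(0,1)$ and $\sigma(t)=\max\{0,t\}$. A shallow ReLU neural network (NN) on $I$ with a prescribed value $\alpha$ at the origin is a function
\[
u_n(x;\btheta)=\alpha+\sum_{j=0}^n c_j\,\sigma(x-b_j),
\qquad 0=b_0<b_1<\dots<b_n<b_{n+1}=1 .
\]
Its parameter vector $\btheta=(\bc,\bb)$ has a linear part $\bc=(c_0,\dots,c_n)$ and a nonlinear part $\bb=(b_1,\dots,b_n)$, and it ranges over an open set $\mathcal D\subset\R^{2n+1}$. Such a network is a linear spline with free knots, so fitting it to a function or to a differential equation is a non-convex problem.

Cai, Doktorova, Falgout, and Herrera \cite{CDFH1,CDFH2} proposed to solve this problem by block Newton (BN) methods, which take Newton steps in $\bc$ and $\bb$ alternately, and they proved local convergence in \cite{CDFH}. Their main result, \cite[Theorem~4.4]{CDFH}, states that one explicit inequality at each breakpoint of a minimizer makes the Hessian symmetric positive definite (SPD) and the iteration locally convergent. Cai and Herrera \cite{CH} later stated the analogous result for a semi-linear problem, referring to \cite{CDFH} for the argument.

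The proof in \cite{CDFH} has two parts. One computes the Jacobian of a full iteration through several auxiliary block matrices, and then applies a matrix splitting lemma and Ostrowski's theorem, following \cite{OR}. The other, which is the harder one, bounds the Hessian below in the coordinates $(\bc,\bb)$. It replaces each Dirac mass in the off-diagonal block by two one-sided approximations depending on two parameters, subdivides the cells, passes to a limit, and ends with a discriminant test.

Our aim is to prove the same theorem without these constructions. We write the Hessian in terms of the slopes and jumps of the first variation of $u_n$. Each jump then interacts in the diffusion term only with its two neighboring slopes, and the whole regularization argument is replaced by the single identity \eqref{eq:sos2}. For the iteration, we treat the two half-steps separately, each being an orthogonal projection to first order. No result from the literature is used in the proofs.

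The ideas have the following sources. That variations of a free-knot linear spline are discontinuous piecewise linear functions is familiar from moving finite elements \cite{MM,WB}. The quadratic form we obtain is that of the symmetric interior penalty method \cite{Arnold}, and absorbing the slope-jump products is the usual way to prove its coercivity (see \cite{ER} for explicit thresholds). Simpson's rule is already applied to the reaction term in \cite{CDFH}; we only group its terms more economically. The description of Gauss--Seidel as a product of projections is classical \cite{XZ}, and it appears for nonlinear alternating minimization in \cite[Section~2.2]{ORU}. What we add is the observation that the hypothesis of \cite{CDFH} is a penalty threshold, and the short proof and weaker hypothesis that come from it.

Section~\ref{sec:BN} recalls the methods, and Section~\ref{sec:conv} proves their convergence when the Hessian is SPD. Section~\ref{sec:apps} computes the Hessian for the two model problems and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conc} concludes.

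\section{Block Newton Methods}\label{sec:BN}

Let $F(\btheta)=F(\bc,\bb)$ be a $C^2$ function on an open set. In this section and the next, the two blocks may have any dimensions. Write $\cH_{ij}(\btheta)$, $i,j=1,2$, for the blocks of $\nabla^2F(\btheta)$, where index $1$ refers to $\bc$ and index $2$ to $\bb$. One BN iteration takes $\btheta=(\bc,\bb)$ to $\btheta^+=(\bc^+,\bb^+)$, where
\begin{equation}\label{eq:BN}
\bc^+=\bc-\cH_{11}(\btheta)^{-1}\nabla_{\bc}F(\btheta),
\qquad
\bb^+=\bb-M^{-1}\by .
\end{equation}
The nonlinear Gauss--Seidel (NL-GS), linear Gauss--Seidel (L-GS), and Jacobi (JB) schemes of \cite{CDFH} are the choices
\[
\begin{array}{lll}
M=\cH_{22}(\bc^+,\bb),\quad & \by=\nabla_{\bb}F(\bc^+,\bb), & \text{NL-GS},\\[1mm]
M=\cH_{22}(\btheta), & \by=\nabla_{\bb}F(\btheta)+\cH_{21}(\btheta)(\bc^+-\bc),\quad & \text{L-GS},\\[1mm]
M=\cH_{22}(\btheta), & \by=\nabla_{\bb}F(\btheta), & \text{JB}.
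\end{array}
\]

\section{Convergence Analysis}\label{sec:conv}

This section reproves \cite[Theorem~3.4]{CDFH}. Invertibility of the matrices in \eqref{eq:BN} is part of the conclusion.

\begin{theorem}\label{thm:conv}
Suppose that $\nabla F(\btheta^*)=\bzero$ and that $A=\nabla^2F(\btheta^*)$ is SPD, and let $\|\be\|=(\be^TA\be)^{1/2}$. There is a $\rho<1$ such that, for all $\btheta$ in some $\|\cdot\|$-ball about $\btheta^*$, the NL-GS and L-GS steps are well defined and satisfy
\[
\|\btheta^+-\btheta^*\|\le\rho\,\|\btheta-\btheta^*\| .
\]
In particular, both iterations converge to $\btheta^*$ from every point of this ball.
\end{theorem}

\begin{proof}
The diagonal blocks $A_{11}$ and $A_{22}$ are SPD, so we may define
\[
Q_1\be=\be-\bigl(A_{11}^{-1}(A\be)_1,\ \bzero\bigr),
\qquad
Q_2\be=\be-\bigl(\bzero,\ A_{22}^{-1}(A\be)_2\bigr).
\]
Since $(AQ_j\be)_j=\bzero$, the vectors $Q_j\be$ and $\be-Q_j\be$ are $A$-orthogonal. By the Pythagorean theorem, $\|Q_j\be\|<\|\be\|$ unless $(A\be)_j=\bzero$, in which case $Q_j\be=\be$. Hence $\|Q_2Q_1\be\|<\|\be\|$ unless $A\be=\bzero$, and compactness of the unit sphere gives $\|Q_2Q_1\|<1$.

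Now let $\be=\btheta-\btheta^*\to\bzero$. As $F$ is $C^2$,
\begin{equation}\label{eq:taylor}
\nabla F(\btheta)=A\be+o(\|\be\|),\qquad \cH_{ij}(\btheta)=A_{ij}+o(1).
\end{equation}
Thus $\bc^+$ is well defined, and $\bar\be:=(\bc^+,\bb)-\btheta^*=Q_1\be+o(\|\be\|)$. In both schemes, $M=A_{22}+o(1)$ and $\by=(A\bar\be)_2+o(\|\be\|)$. For NL-GS this is \eqref{eq:taylor} at $(\bc^+,\bb)$, and for L-GS it follows from \eqref{eq:taylor} and $(A\bar\be)_2=(A\be)_2+A_{21}(\bc^+-\bc)$. Thus $\bb^+$ is well defined, and
\[
\btheta^+-\btheta^*=Q_2\bar\be+o(\|\be\|)=Q_2Q_1\be+o(\|\be\|).
\]
Any $\rho$ with $\|Q_2Q_1\|<\rho<1$ has the required property.
\end{proof}

\begin{remark}
The theorem also holds for JB. In that case \eqref{eq:taylor} gives $\btheta^+-\btheta^*=T\be+o(\|\be\|)$ with $T\be=Q_1\be+Q_2\be-\be$. The $Q_j$ are $A$-orthogonal projections, so $T$ is $A$-self-adjoint and $\be^TAT\be=\|Q_1\be\|^2+\|Q_2\be\|^2-\|\be\|^2$. For $\be\ne\bzero$ this lies strictly between $-\|\be\|^2$ and $\|\be\|^2$, because $Q_1$ and $Q_2$ can neither both fix $\be$ nor both annihilate it. Hence $\|T\|<1$.
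\end{remark}

\section{Applications}\label{sec:apps}

From now on, $F(\btheta)=J(u_n(\cdot;\btheta))$, where $J$ is the functional of the diffusion-reaction (DR) problem or of least-squares (LS) approximation to a function $u$:
\[
J(w)=
\begin{cases}
\displaystyle\frac12\int_0^1\bigl(a\,(w')^2+r\,w^2\bigr)\,dx-\int_0^1fw\,dx+\frac\gamma2\bigl(w(1)-\beta\bigr)^2, & \text{DR},\\[3mm]
\displaystyle\frac12\int_0^1 r\,(w-u)^2\,dx, & \text{LS}.
\end{cases}
\]
For DR, $a\ge\mu>0$, $r\ge r_0\ge0$, and $\gamma\ge0$. For LS, $r\ge r_0>0$. Up to an additive constant, the second functional is the first with $a=0$, $\gamma=0$, and $f=ru$, and we use this convention to treat both at once.

The integrals are understood to converge absolutely, and we take $a\in C^1(I)$ and $r,f\in C(I)$. This is the setting of \cite{CDFH}, where continuity of $r$ and $u$ is implicit: their point values enter the hypothesis, and $F$ is taken to be $C^2$. We use this regularity only near the breakpoints.

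For $j=0,\dots,n$, let $I_j=(b_j,b_{j+1})$ and $h_j=b_{j+1}-b_j$. For $i=1,\dots,n$, let $\tilde h_i=\min\{h_{i-1},h_i\}$, let $u_n'(b_i)=c_0+\dots+c_{i-1}+c_i/2$ be the mean of the two slopes of $u_n$ at $b_i$, and set
\[
g_i=r(b_i)u_n(b_i)-f(b_i)-a'(b_i)u_n'(b_i),
\qquad
\kappa_i=
\begin{cases}
\dfrac{a(b_i)^2}{2\mu}\Bigl(\dfrac1{h_{i-1}}+\dfrac1{h_i}\Bigr), & \text{DR},\\[3mm]
0, & \text{LS}.
\end{cases}
\]

\subsection{Hessian}

Let $H_i$ be the indicator function of $(b_i,1]$. The derivative of $u_n$ in a parameter direction $\bd=(\bxi,\bfeta)\in\R^{n+1}\times\R^n$ is, away from the breakpoints,
\begin{equation}\label{eq:v}
v=p+q,\qquad p=\sum_{j=0}^n\xi_j\,\sigma(x-b_j),\qquad q=\sum_{i=1}^n z_iH_i,\qquad z_i=-c_i\eta_i .
\end{equation}
This function vanishes at $0$, has slope $s_j=\xi_0+\dots+\xi_j$ on $I_j$, and jumps by $z_i$ at $b_i$. If $c_1,\dots,c_n$ are nonzero, then $v\equiv0$ only when $\bd=\bzero$. We write $v'$ for the cellwise derivative, so that $v'=p'$.

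\begin{lemma}\label{lem:hessian}
The function $F$ is $C^2$ on $\mathcal D$. At a critical point with $c_1,\dots,c_n$ nonzero,
\begin{equation}\label{eq:hessian}
\bd^T\nabla^2F\,\bd=\int_0^1\bigl(a\,(v')^2+r\,v^2\bigr)\,dx+\gamma v(1)^2
+\sum_{i=1}^n\Bigl(a(b_i)(s_{i-1}+s_i)z_i+\frac{g_i}{c_i}z_i^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The step function $\frac12(u_n')^2$ jumps by $c_iu_n'(b_i)$ at $b_i$, and $\partial u_n/\partial b_i=-c_iH_i$ almost everywhere. Therefore
\[
\frac{\partial F}{\partial b_i}=-c_iR_i,
\qquad
R_i=a(b_i)u_n'(b_i)+\int_{b_i}^1(ru_n-f)\,dx+\gamma\bigl(u_n(1)-\beta\bigr).
\]
Put $\langle\phi,\psi\rangle=\int_0^1r\phi\psi\,dx+\gamma\phi(1)\psi(1)$. Since $u_n'(b_i)$ depends only on $\bc$,
\begin{equation}\label{eq:dR}
\bxi\cdot\nabla_{\bc}R_i=\tfrac12a(b_i)(s_{i-1}+s_i)+\langle p,H_i\rangle,
\qquad
\bfeta\cdot\nabla_{\bb}R_i=-g_i\eta_i+\langle q,H_i\rangle .
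\end{equation}
These expressions are continuous in $\btheta$, so $\nabla_{\bb}F$ is $C^1$. So is $\nabla_{\bc}F$, because $F$ is a quadratic polynomial in $\bc$ with coefficients that are $C^1$ in $\bb$. The quadratic part of this polynomial gives
\[
\bxi^T\cH_{11}\bxi=\int_0^1a\,(p')^2\,dx+\langle p,p\rangle .
\]
At the critical point every $R_i$ vanishes, so $\eta_i\nabla(\partial F/\partial b_i)=z_i\nabla R_i$. Multiplying \eqref{eq:dR} by $z_i$ and summing over $i$, we get
\[
2\,\bfeta^T\cH_{21}\bxi=\sum_{i=1}^na(b_i)(s_{i-1}+s_i)z_i+2\langle p,q\rangle,
\qquad
\bfeta^T\cH_{22}\bfeta=\sum_{i=1}^n\frac{g_i}{c_i}z_i^2+\langle q,q\rangle .
\]
The sum of the last three identities is \eqref{eq:hessian}.
\end{proof}

\subsection{Local Convergence}

The right-hand side of \eqref{eq:hessian} is a symmetric interior penalty form, with penalty $g_i/c_i$ on the jump at $b_i$. The next lemma bounds its reaction and diffusion parts in terms of the jumps.

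\begin{lemma}\label{lem:squares}
If the function $v$ in \eqref{eq:v} is not identically zero, then
\begin{equation}\label{eq:mass}
\int_0^1v^2\,dx>\sum_{i=1}^n\frac{\tilde h_i}{12}z_i^2
\end{equation}
and, for DR,
\begin{equation}\label{eq:stiff}
\mu\int_0^1(v')^2\,dx+\sum_{i=1}^n\Bigl(a(b_i)(s_{i-1}+s_i)z_i+\kappa_iz_i^2\Bigr)>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_j^\pm$ be the one-sided limits of $v$ at $b_j$. Simpson's rule and the parallelogram law read
\[
\int_{I_j}v^2\,dx=\frac{h_j}6\Bigl((v_j^+)^2+(v_j^++v_{j+1}^-)^2+(v_{j+1}^-)^2\Bigr),
\qquad
(v_i^-)^2+(v_i^+)^2=\frac{z_i^2+(v_i^-+v_i^+)^2}2 .
\]
Summing over the cells and pairing the two endpoint terms at each $b_i$ gives
\[
\int_0^1v^2\,dx-\sum_{i=1}^n\frac{\tilde h_i}{12}z_i^2
\ \ge\ \sum_{j=0}^n\frac{h_j}6(v_j^++v_{j+1}^-)^2+\sum_{i=1}^n\frac{\tilde h_i}{12}(v_i^-+v_i^+)^2 .
\]
If the right-hand side is zero, then consecutive terms of $v_0^+,v_1^-,v_1^+,\dots,v_{n+1}^-$ add up to zero. As $v_0^+=0$, this forces $v\equiv0$. Hence \eqref{eq:mass} holds.

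Since $\int_0^1(v')^2\,dx=\sum_{j=0}^nh_js_j^2$, the left-hand side of \eqref{eq:stiff} equals
\begin{equation}\label{eq:sos2}
\frac\mu2\bigl(h_0s_0^2+h_ns_n^2\bigr)
+\sum_{i=1}^n\left(\frac{\bigl(\mu h_{i-1}s_{i-1}+a(b_i)z_i\bigr)^2}{2\mu h_{i-1}}
+\frac{\bigl(\mu h_is_i+a(b_i)z_i\bigr)^2}{2\mu h_i}\right),
\end{equation}
as one sees by expanding the squares. If this is zero, then $s_0,z_1,s_1,\dots,z_n,s_n$ vanish in turn, and again $v\equiv0$. Hence \eqref{eq:stiff} holds.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\btheta^*\in\mathcal D$ be a minimizer, or any other critical point, of $F$ for the DR or LS problem. Suppose that at $\btheta^*$
\begin{equation}\label{eq:cond}
c_i\ne0\quad\text{and}\quad\frac{g_i}{c_i}+\frac{r_0\tilde h_i}{12}\ge\kappa_i
\qquad\text{for } i=1,\dots,n .
\end{equation}
Then $\nabla^2F(\btheta^*)$ is SPD, and the NL-GS and L-GS iterations are well defined near $\btheta^*$ and converge locally to $\btheta^*$, at least linearly, in the norm induced by this matrix.
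\end{theorem}

\begin{proof}
Let $\bd\ne\bzero$, so that $v\not\equiv0$. Lemmas~\ref{lem:hessian} and~\ref{lem:squares}, with the lower bounds on $a$, $r$, and $\gamma$, give
\[
\bd^T\nabla^2F(\btheta^*)\,\bd>\sum_{i=1}^n\Bigl(\frac{g_i}{c_i}+\frac{r_0\tilde h_i}{12}-\kappa_i\Bigr)z_i^2\ge0 .
\]
The first inequality is strict by \eqref{eq:stiff} for DR, and by \eqref{eq:mass} and $r_0>0$ for LS. Now apply Theorem~\ref{thm:conv}.
\end{proof}

The hypothesis of \cite[Theorem~4.4]{CDFH} is that $c_i\neq0$ and $g_i/c_i+r_0\tilde h_i/24>\kappa_i$ at a minimizer, together with an invertibility assumption. It implies \eqref{eq:cond}, so that theorem is contained in Theorem~\ref{thm:main}.

\begin{remark}
The weaker hypothesis already matters for quadratic targets. Let $h=1/(n+1)$.

For DR, take $a=\mu=1$, $r=0$, and $f=-2$. The minimizer $w$ of $J$ among $H^1$ functions with $w(0)=\alpha$ satisfies $w''=2$. On a given mesh, the best $u_n$ interpolates $w$, and $J(u_n)-J(w)=\sum_jh_j^3/6$. So the uniform mesh is optimal, and there $c_i=2h$, $g_i=2$, and $\kappa_i=1/h$.

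For LS, take $r=r_0=1$, $u=x^2$, and $\alpha=-h^2/6$. The best linear fit on $I_j$ has squared error $h_j^5/180$ and lies $h_j^2/6$ below $u$ at both endpoints. The total error is least on the uniform mesh, where the fits join continuously and so form a minimizer $u_n$. There $c_i=2h$ and $g_i=-h^2/6$.

In both examples \eqref{eq:cond} holds with equality, whereas the hypothesis of \cite{CDFH} fails.
\end{remark}

\subsection{Reduced Nonlinear System}

The reduced BN method of \cite{CDFH} freezes some breakpoints. As in that paper, suppose that from some iteration on, the set $S$ of indices of moving breakpoints no longer changes. The admissible directions then have $\eta_i=z_i=0$ for $i\notin S$. The proof of Lemma~\ref{lem:hessian} involves only the $R_i$ with $i\in S$, and it yields \eqref{eq:hessian} with the sum restricted to $S$. Lemma~\ref{lem:squares} and Theorem~\ref{thm:conv} apply as they stand. Thus Theorem~\ref{thm:main} holds at a critical point of the reduced problem, with \eqref{eq:cond} required only for $i\in S$. Here the $h_j$ are the cell lengths of the partition by all breakpoints, fixed and moving.

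\section{Conclusion}\label{sec:conc}

The convergence theorem of \cite{CDFH} follows from one formula for the second variation, two sums of squares, and the Pythagorean theorem. The simplification comes from measuring a perturbation by the slopes and jumps that it produces in the network function. The intermediate lemmas of \cite{CDFH} also give lower bounds in the Euclidean norm and a criterion for definiteness away from critical points. The convergence theorem needs neither, and we have not pursued them.

\end{document}
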